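# A Short Proof of the Convergence Rates for Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence rates of Q-learning due to Even-Dar and Mansour (2003). The proof follows a single potential, which sums the exponentials of the amounts by which the errors exceed a moving barrier. Its expected growth in one update is tiny, and Markov's inequality completes the argument. There are no epochs, no auxiliary noise process and no products of learning rates. Synchronous and asynchronous updates are handled together, and polynomial and linear learning rates differ only in the formula for the barrier. For the learning rate $1/t^\omega$, the proof also reduces the dependence of the leading term on the covering time $L$ from $L^{3+1/\omega}$ to nearly linear.

**Keywords:** Reinforcement Learning, Q-Learning, Convergence Bounds, Potential Functions, Covering Time.

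## 1. Introduction

An agent that does not know its environment has to estimate the value of its actions from the rewards and transitions it observes. When the environment is a Markov Decision Process (MDP) with discount factor $\gamma$, Q-learning (Watkins, 1989) does this with a table that has one entry per state-action pair. Each observation moves an entry part of the way toward a noisy target. The fraction moved is the learning rate.

Even-Dar and Mansour (2003), henceforth EM, bounded the number of steps after which the table is accurate with high probability. Their main result is that the learning rate $1/t^\omega$, with $\omega\in(1/2,1)$, needs a number of steps polynomial in $1/(1-\gamma)$. For the rate $1/t$ they proved an exponential bound and showed that exponential behavior is unavoidable. Their proof, which builds on Bertsekas and Tsitsiklis (1996), divides time into epochs. In each epoch it encloses the error between combinations of a deterministic process and a restarted noise process. It then expands the noise as a weighted sum, estimates the weights, applies Azuma's inequality, and solves a recurrence for the epoch lengths. This is done for each of two update models and two learning rates.

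We replace this argument by one inequality about a single update. An update is a weighted arithmetic mean, so after exponentiation it becomes a weighted geometric mean. With learning rate $\alpha$, the noise adds a term of order $\alpha^2$ to the exponent, while the contraction subtracts a term of order $\alpha$. When $\alpha$ is small the contraction wins, and the potential barely grows. This is Lemma 8. What remains is to check two explicit barriers and to substitute parameters.

Several later analyses have streamlined that of EM. Wainwright (2019) removes the epochs in the synchronous case, using a sandwich built from an autoregressive noise process and two scalar sequences. A recent exposition by decomposition and comparison is given by Chen et al. (2026, Section 4.3.4). Chandak (2026) gives an elementary treatment of contractive iterations by subtracting an averaged noise sequence and applying Azuma's inequality to it. In the asynchronous case, Qu and Wierman (2020) treat a rescaled linear rate, and Li et al. (2020) obtain nearly linear dependence on the covering time for a constant rate. Peng (2026), also for a constant rate, combines fixed envelopes around the optimal table with concentration along the visits to each pair. Several of these works obtain sharper dependence on $1/(1-\gamma)$ for their learning rates, which is not our aim. Their common plan is to isolate the accumulated noise, bound it, and carry the bound back through the recursion. Our proof never forms the accumulated noise.

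The closest work in method is that of Chen et al. (2023), who build an exponential supermartingale from a Moreau envelope of the squared norm. Our potential works entry by entry. It needs no smoothing, and it allows every entry its own history-dependent learning rate, as the theorem of EM requires. Exponential drift arguments go back at least to Hajek (1982), and were applied to stochastic approximation by Law et al. (2022). Summing two exponentials per coordinate is the hyperbolic cosine method of Spencer (1977). The check of our first barrier is the usual argument for contractions with bounded delays (Bertsekas and Tsitsiklis, 1989). Our contribution is to combine these tools into a direct proof.

## 2. The Model

We use the setting of EM.

**Definition 1** *An MDP has a finite set of states $S$ and, for each state $s$, a nonempty subset $U(s)$ of a finite set of actions $A$. Performing a state-action pair $x=(s,a)$ produces a reward $r\in[0,R_{max}]$ and a next state $s'$, whose joint distribution depends only on $x$.*

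Fix $\gamma\in(0,1)$, and let $\beta=(1-\gamma)/2$ and $V=V_{max}=R_{max}/(1-\gamma)$. The optimal table $Q^*$ is the unique solution of

$$Q^*(x)=E\Big[r+\gamma\max_{a'\in U(s')}Q^*(s',a')\ \Big|\ x\Big],$$

and its entries lie in $[0,V]$ (Puterman, 1994).

**Notations:** The number of state-action pairs is $N\le|S||A|$. A table is a real function on the pairs, and $\|\cdot\|$ is the maximum norm. Constants hidden by $O(\cdot)$ are absolute.

## 3. Q-learning

At each step $t=0,1,\dots$ a set of pairs is chosen for updating. The choice may depend on the past in any way. Let $F_t$ be the history up to and including this choice. For each chosen pair $x$ we receive a sample $(r,s')$ which, conditioned on $F_t$, has the distribution given by the MDP. The update is

$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)Y_t(x),\qquad Y_t(x)=r+\gamma\max_{a'\in U(s')}Q_t(s',a').\tag{1}$$

Here $\alpha_t(x)=\#(x,t)^{-\omega}$, where $\#(x,t)-1$ counts the updates of $x$ before step $t$. A pair that is not chosen has $\alpha_t(x)=0$ and keeps its value. The learning rate is *polynomial* if $\omega\in(1/2,1)$ and *linear* if $\omega=1$.

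The run has *covering time* $L$ if every pair is updated in every $L$ consecutive steps. We assume this throughout, and relax it in Subsection 9.2. It implies

$$\frac{t+1}{L}\le\#(x,t)\le t+1.\tag{2}$$

*Asynchronous* Q-learning chooses one pair per step. *Synchronous* Q-learning chooses all of them, and so is the case $L=1$.

We take the entries of $Q_0$ in $[0,V]$. Since $R_{max}+\gamma V=V$, all later entries and targets stay in this interval. Write $\Delta_t=Q_t-Q^*$. Comparing the target with the equation for $Q^*$, we have for every chosen pair

$$\|\Delta_t\|\le V,\qquad Y_t(x)\in[0,V],\qquad \big|E[Y_t(x)\mid F_t]-Q^*(x)\big|\le\gamma\|\Delta_t\|.\tag{3}$$

(For any other initial table the proofs are the same, with $V$ the length of the smallest interval containing $[0,V_{max}]$ and the entries of $Q_0$.)

## 4. Our Main Results

Fix $\delta\in(0,1)$ and $\varepsilon\in(0,V]$. Larger values of $\varepsilon$ are trivial by (3). Let

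$$\mu=\frac1\beta\ln\frac V\varepsilon,\qquad m=\max\{\mu,1\},\qquad G=\frac{32V^2}{\beta^2\varepsilon^2},\qquad \tau(K)=K\Big(6G\ln\frac{NKG}{\delta}\Big)^{1/\omega}.$$

The main theorem concerns the polynomial learning rate, in both update models.

**Theorem 2** *Let $Q_T$ be the table of Q-learning with covering time $L$ and $\omega\in(1/2,1)$. Then $\Pr[\|Q_T-Q^*\|\le\varepsilon]\ge1-\delta$ whenever*

$$T\ge\max\Big\{\tau(3L),\ (Lm)^{\frac1{1-\omega}}\Big\}.$$

The second theorem is intended for the linear learning rate, although it holds for both.

**Theorem 3** *Let $Q_T$ be the table of Q-learning with covering time $L$ and $\omega\in(1/2,1]$. Then $\Pr[\|Q_T-Q^*\|\le\varepsilon]\ge1-\delta$ whenever*

$$T\ge\tau\big(2L(eL)^{3m/5}\big).$$

Weakening these bounds puts them in the form given by EM.

**Corollary 4** *Let $\ell=\ln\frac{|S||A|V}{\delta\beta\varepsilon}$. There is an absolute constant $c$ such that $\Pr[\|Q_T-Q^*\|\le\varepsilon]\ge1-\delta$ in each of the following cases.*

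*(a) The learning rate is polynomial and*

$$T\ge c\Big(\frac{L^{1+3\omega}V^2\ell}{\beta^2\varepsilon^2}\Big)^{\frac1\omega}+\Big(\frac L\beta\ln\frac V\varepsilon\Big)^{\frac1{1-\omega}}.$$

*(b) The learning rate is linear and*

$$T\ge c\,(L+1)^{\max\{\mu,3\}}\,\frac{V^2\ell}{\beta^2\varepsilon^2}.$$

Part (a) is EM's Theorem 4, and with $L=1$ it is their Theorem 2, for all values of the parameters.

For the linear rate, EM's bound is $(L+\psi L+1)^\mu V^2(\ell+\ln(1/\psi))/(\psi\beta\varepsilon)^2$, where $\psi>0$ is a constant. Part (b) shows that $\psi$ can be dropped. Indeed, a value $\psi\le1$ only enlarges the bound, and a fixed $\psi>1$ lowers it by at most a constant factor (reading the logarithm as at least one). With $L=1$ we get their Theorem 3, since $2^{\max\{\mu,3\}}\le8\cdot2^\mu$.

For general $L$ we get their Theorem 5 once $\mu\ge3$, which includes every $\varepsilon\le V/5$. For $\mu<3$ we claim only the exponent $3$. Some restriction to small $\varepsilon$ is implicit in that theorem: for fixed $\mu<1$ its bound is $o(L)$, whereas an entry with error $V$ can wait $L-1$ steps for its first update.

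For completeness we include EM's lower bound, with their example.

**Theorem 5** *There is a deterministic MDP on which Q-learning with a linear learning rate has $\|Q_T-Q^*\|>\varepsilon$ for all $1\le T<(\gamma/\varepsilon)^{1/(1-\gamma)}$.*

## 5. Background from Probability

Apart from Markov's inequality, we need one standard fact about a single bounded random variable.

**Lemma 6 (Hoeffding, 1963)** *If $Z$ takes values in an interval of length $V$, then $E[e^{vZ}]\le e^{vE[Z]+v^2V^2/8}$ for every real $v$.*

## 6. A Potential for Q-learning

In this section we show that the error stays below any barrier that descends no faster than a noiseless update, and that does not go below one while the learning rate is large. Fix $T\ge1$ and a threshold $b>0$.

**Definition 7** *A $b$-barrier is a sequence of nonnegative tables $\rho_0,\dots,\rho_T$, with $\rho_t$ determined by $F_t$ and $\rho_0\ge1$, such that for every $t<T$ and every pair $x$, writing $\alpha=\alpha_t(x)$:*

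1. *$\rho_{t+1}(x)\ge(1-\alpha)\rho_t(x)+\alpha\gamma\|\rho_t\|$.*
2. *If $\alpha>b$ then $\rho_{t+1}(x)\ge1$.*

The next lemma is the heart of the proof. It uses neither the covering time nor the formula for the learning rate.

**Lemma 8** *For every $b$-barrier and every $z\in(0,V]$,*

$$\Pr\Big[\|\Delta_T\|>z+(V-\gamma z)\|\rho_T\|\Big]\le8NT\theta,\qquad\text{where }\ \theta=\exp\Big(-\frac{8\beta^2z^2}{bV^2}\Big).$$

**Proof** Let $\eta=(1-\gamma)z$ and $\lambda=4\eta/(bV^2)$, so that $e^{-\lambda\eta}=\theta^2$ and $e^{\lambda^2bV^2/8}=1/\theta$. Rescale the barrier to $B_t(x)=z+(V-\gamma z)\rho_t(x)$. Condition 1 becomes

$$B_{t+1}(x)\ge(1-\alpha)B_t(x)+\alpha\big(\gamma\|B_t\|+\eta\big).\tag{4}$$

For a pair $x$ and a sign $\sigma=\pm1$ define

$$\phi_t(x,\sigma)=e^{\lambda(\sigma\Delta_t(x)-B_t(x))},\qquad\Phi_t=\sum_{x,\sigma}\phi_t(x,\sigma).$$

The term in which $\sigma\Delta_t(x)=\|\Delta_t\|$ shows that

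$$e^{\lambda(\|\Delta_t\|-\|B_t\|)}\le\Phi_t.\tag{5}$$

Also, if $\rho_t(x)\ge1$ then $B_t(x)\ge V+\eta$, and hence $\phi_t(x,\sigma)\le\theta^2\le\theta$. In particular $\Phi_0\le2N\theta$.

Fix $x$ and $\sigma$, and write $\phi_t=\phi_t(x,\sigma)$ and $\alpha=\alpha_t(x)$. Both are determined by $F_t$. We claim that

$$E[\phi_{t+1}\mid F_t]\le\phi_t+\theta(1+\Phi_t).\tag{6}$$

If $\alpha=0$ then $\phi_{t+1}\le\phi_t$. If $\alpha>b$ then $\phi_{t+1}\le\theta$, by Condition 2. If $0<\alpha\le b$, then (1) and (4) give

$$\phi_{t+1}\le\phi_t^{1-\alpha}\exp\Big(\lambda\alpha\big[\sigma(Y_t(x)-Q^*(x))-\gamma\|B_t\|-\eta\big]\Big).$$

Apply Lemma 6 conditionally on $F_t$, using (3) and $\alpha^2\le\alpha b$, and then apply (5):

$$E[\phi_{t+1}\mid F_t]\le\phi_t^{1-\alpha}\Big(e^{\lambda\gamma(\|\Delta_t\|-\|B_t\|)}\,e^{-\lambda\eta}\,e^{\lambda^2bV^2/8}\Big)^{\alpha}\le\phi_t^{1-\alpha}\big(\theta\,\Phi_t^\gamma\big)^\alpha.$$

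A weighted geometric mean of two numbers is at most their sum, and $\Phi_t^\gamma\le1+\Phi_t$. This proves (6).

Summing (6) over the $2N$ terms gives $1+E[\Phi_{t+1}]\le(1+2N\theta)(1+E[\Phi_t])$. We may assume that $8NT\theta\le1$, and then

$$E[\Phi_T]\le(1+2N\theta)^{T+1}-1\le e^{4NT\theta}-1\le8NT\theta.$$

By (5), the event $\|\Delta_T\|>\|B_T\|$ implies $\Phi_T>1$, so Markov's inequality gives the lemma. ∎

We substitute the parameters once, for both learning rates. The constants are chosen to give exactly the second term in Corollary 4(a).

**Lemma 9** *Let $K\ge1$ and $T\ge\tau(K)$. If there is a $(K/T)^\omega$-barrier with $\|\rho_T\|\le e^{-6\beta m/5}$, then $\Pr[\|\Delta_T\|>\varepsilon]\le\delta$.*

**Proof** We use Lemma 8 with $z=\varepsilon/16$. Let $w=e^{\beta m}$, so that $V\le\varepsilon w$ and $\beta\le w-1$. By Bernoulli's inequality,

$$V-\gamma z\le z(16w-1+2\beta)\le15z\big(1+\tfrac65(w-1)\big)\le15z\,w^{6/5}.$$

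Hence $z+(V-\gamma z)\|\rho_T\|\le16z=\varepsilon$.

Next, $\theta=e^{-y}$ with $y=(T/K)^\omega/G\ge6\ln(NKG/\delta)$. Since $1/\omega\le2$, we have $T\le KG^2y^2\le8KG^2e^{y/2}$. As $G\ge128$,

$$8NT\theta\le64NKG^2e^{-y/2}\le64\,\delta/G\le\delta.\qquad∎$$

## 7. Q-learning using a Polynomial Learning Rate

Here the barrier of a pair decays exponentially with the time of its last update. Let $u_t(x)=i+1$ if the last update of $x$ before step $t$ was at step $i$, and let $u_t(x)=0$ if there was none. The covering time gives $u_t(x)\ge t+1-L$.

**Lemma 10** *Let $\omega<1$, $T\ge15L$ and $T^{1-\omega}\ge Lm$. Then*

$$\rho_t(x)=e^{\kappa(T/3-u_t(x))},\qquad\kappa=\frac{2\beta}{LT^\omega},$$

*is a $(3L/T)^\omega$-barrier, and $\|\rho_T\|\le e^{-6\beta m/5}$.*

**Proof** We have $\rho_0\ge1$, and the barrier of a pair changes only when the pair is updated. Suppose $x$ is updated at step $t<T$, with rate $\alpha$. Then $u_{t+1}(x)=t+1$, so $\|\rho_t\|\le e^{\kappa L}\rho_{t+1}(x)$. By (2), $\alpha\ge T^{-\omega}$. Therefore

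$$(1-\alpha)\rho_t(x)+\alpha\gamma\|\rho_t\|\le(1-2\beta\alpha)\|\rho_t\|\le e^{-\kappa L}\|\rho_t\|\le\rho_{t+1}(x).$$

If $\alpha>(3L/T)^\omega$, then $t+1\le L\cdot\#(x,t)<T/3$, so $\rho_{t+1}(x)\ge1$.

Finally, $u_T(x)-T/3\ge2T/3-L\ge3T/5$ and $\kappa T\ge2\beta m$, which gives the bound on $\|\rho_T\|$. ∎

Since $\tau(3L)\ge15L$, Lemmas 9 and 10, with $K=3L$, prove Theorem 2.

## 8. Q-learning using a Linear Learning Rate

Here the barrier of a pair is a negative power of its number of updates.

**Lemma 11** *Let $\omega\le1$, $K=2L(eL)^{3m/5}$ and $T\ge K$. Then*

$$\rho_t(x)=\Big(\frac{2T}{K\cdot\#(x,t)}\Big)^p,\qquad p=\frac{2\beta}{1+\ln L},$$

*is a $(K/T)^\omega$-barrier, and $\|\rho_T\|\le e^{-6\beta m/5}$.*

**Proof** The function $(1-v)e^v$ decreases for $v\ge0$, and $p\le2\beta$. Thus $\gamma e^{2\beta}\le(1-p)e^p$. Since $(eL)^p=e^{2\beta}$, this says that $\gamma L^p\le1-p$.

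Again $\rho_0\ge1$, and only updated pairs need checking. Suppose $x$ is updated at step $t$, with $n=\#(x,t)$ and rate $\alpha=n^{-\omega}\ge1/n$. By (2), every pair $x'$ has $\#(x',t)\ge n/L$, so $\|\rho_t\|\le L^p\rho_t(x)$. By Bernoulli's inequality,

$$(1-\alpha)\rho_t(x)+\alpha\gamma\|\rho_t\|\le\Big(1-\frac pn\Big)\rho_t(x)\le\Big(1+\frac1n\Big)^{-p}\rho_t(x)=\rho_{t+1}(x).$$

If $\alpha>(K/T)^\omega$, then $n+1\le2n<2T/K$, so $\rho_{t+1}(x)\ge1$.

Finally, (2) gives $\|\rho_T\|\le(2L/K)^p=e^{-6\beta m/5}$. ∎

Since $\tau(K)\ge K$, Lemmas 9 and 11 prove Theorem 3.

## 9. Recovering the Original Statements

### 9.1 The Form of the Bounds

**Proof of Corollary 4** We have $\ell\ge\ln2$ and $\ln(NKG/\delta)\le\ln(32K)+2\ell$. Hence, for $K\ge2$,

$$\tau(K)=O\big(K(G\ell\ln K)^{1/\omega}\big).$$

For (a), use Theorem 2 if $\mu\ge1$ and Theorem 3 if $\mu<1$. In both cases the argument $K$ of $\tau$ is at most $4L^{8/5}$. So $K(\ln K)^{1/\omega}=O(L^3)$, and the first term in (a) is at least $\tau(K)$ for a suitable $c$. When $\mu\ge1$, the second term equals $(Lm)^{1/(1-\omega)}$.

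For (b), use Theorem 3 and let $k=\max\{\mu,3\}$. The ratio $L^9/(L+1)^{14}$ is largest at $L=9/5$, where it is below $e^{-9}$. Thus $(eL)^{3/5}\le(L+1)^{14/15}$, and

$$K\le2L(eL)^{3k/5}=2e^{9/5}L^{14/5}(eL)^{3(k-3)/5}\le13\,(L+1)^{14k/15}.$$

It follows that $K\ln K=O(K^{15/14})=O((L+1)^k)$. ∎

### 9.2 A Random Covering Time

EM also allow the covering to succeed only with constant probability. This reduces to the case already treated.

**Corollary 12** *Suppose that, after any history, the next $L$ steps update every pair with probability at least $1/2$. Then Theorems 2 and 3 hold with $L'=L\lceil\log_2(T/\delta)\rceil$ in place of $L$, and with success probability $1-2\delta$.*

**Proof** A given window of $L'$ steps misses some pair with probability at most $\delta/T$. So with probability at least $1-\delta$, no window within the first $T$ steps misses a pair. Define a second run that copies the given one, except that it switches permanently to synchronous updates at the first step whose chosen set would complete such a window. The second run always has covering time $L'$, so the theorems apply to it. It agrees with the given run up to time $T$ with probability at least $1-\delta$. ∎

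## 10. Lower Bound for Q-learning using a Linear Learning Rate

The example of EM has one state, one action and reward zero, and starts from $Q_0=1$.

**Proof of Theorem 5** Here $Q^*=0$, and the $n$th update multiplies the single entry by $1-(1-\gamma)/n$. The first factor is $\gamma$. By Bernoulli's inequality the $n$th factor is at least $(1-1/n)^{1-\gamma}$. Therefore

$$Q_T\ge\gamma\prod_{n=2}^T\Big(1-\frac1n\Big)^{1-\gamma}=\gamma\,T^{-(1-\gamma)},$$

which exceeds $\varepsilon$ when $T<(\gamma/\varepsilon)^{1/(1-\gamma)}$. ∎
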